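# Trace Refinement of Parameterized Asynchronous Shared-Memory Systems Is Undecidable for One-Counter Contributors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parameterized asynchronous shared-memory system, a leader and any finite number of identical contributors share a bounded register without locks. Durand-Gasselin, Esparza, Ganty and Majumdar proved that a pushdown contributor can be replaced by a finite-state one without changing the ω-regular properties of the leader. We determine how far the resulting decidability extends when the specification is another network.

The refinement problem asks, for a finite-state leader and two contributors, whether every infinite leader trace possible with the first contributor is also possible with the second. We prove that it is undecidable for two fixed one-counter contributors without zero tests, even when the two networks satisfy the same ω-regular properties. Both counters are needed. If one contributor is finite-state, the problem is coNP-complete when the other is finite-state or one-counter, and decidable when the other is a pushdown machine.

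The undecidability proof stores numbers as heights of towers of exponentials. Interference among finitely many anonymous contributors changes these heights by at most an additive constant, even over an infinite execution.

## 1 Introduction

We consider the non-atomic networks of Hague [10] and Esparza, Ganty and Majumdar [7]. One *leader* and an unknown number of anonymous *contributors* read and write a register with finitely many values. No process can lock the register, so a message can be missed, read by several processes, or repeated by a copy of its sender.

This noise makes verification easier. The Reduction Theorem of Durand-Gasselin, Esparza, Ganty and Majumdar [6] says that no ω-regular property of the leader distinguishes a pushdown contributor from a certain finite-state one. As a consequence, finding a violation of such a property is NP-complete for both finite-state and one-counter contributors.

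The proof of the Reduction Theorem does not preserve the leader's trace: it replaces the trace by an ultimately periodic one. This is harmless for ω-regular specifications. It matters when we want to know whether substituting one contributor for another can introduce *any* new behavior of the leader. We call this the *refinement problem*. The leader is finite-state and the same on both sides, all its actions are observed, and the numbers of contributors on the two sides are unrelated. We obtain the following classification.

| implementation \ specification | finite-state | one-counter | pushdown |
|---|---|---|---|
| finite-state | coNP-complete | coNP-complete | decidable |
| one-counter | coNP-complete | **undecidable** | **undecidable** |
| pushdown | decidable | **undecidable** | **undecidable** |

The main result is the undecidability (Theorem 6). It holds for two fixed contributors without zero tests, it applies also to trace equivalence, and it uses only pairs of networks that no ω-regular property separates. So the noise hides the power of a counter from ω-regular observers, but does not remove it.

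The obstacle to such a result is that numbers cannot be transmitted reliably. With $k$ contributors, each transmission may multiply a quantity by $k$, and the errors compound. We let the contributors exponentiate at every transmission, and read the result as the height of a tower of exponentials. The total error in the height is then bounded in terms of $k$ alone. In this way networks simulate max-plus automata up to an additive constant. The upper bounds rest on an exact description of the infinite traces that a finite-state contributor supports.

*Related Work.* Safety is decidable for very general classes of processes [12]. Fortin, Muscholl and Walukiewicz [8] proved that liveness is PSPACE-complete for pushdown processes, closing the gap left in [6], and also treated stutter-invariant properties of contributors. Chini, Meyer and Saivasan [3] gave fine-grained bounds for finite-state liveness. All these results concern regular specifications. To our knowledge, inclusion between the infinite traces of two such networks has not been studied.

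Section 3 adapts the stable SCC decompositions of [3] and the two alternating groups of contributors in [8, Lemma 11], extending them from loops to arbitrary words. Aminof et al. [2] showed, in a different parameterized model, that infinite executions can require boundedness conditions that are not ω-regular.

Comparing two weakly computed functions goes back to the undecidability proofs of Rabin and Hack for Petri nets [9]. Those proofs need exact bounds, which copies of a contributor destroy. Comparison of max-plus automata is undecidable by Krob [11], and our two automata follow the error-detection scheme of Almagor, Boker and Kupferman [1]. Repeating a witness to obtain an unbounded gap is also used in [4]. Comparison of max-plus automata up to a constant *factor* is decidable [5], so it matters that our error is additive.

## 2 Formal Model: Networks and Their Traces

### 2.1 Non-atomic networks

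Fix a finite set $G$ of values, and let $\Sigma=\{r(g),w(g)\mid g\in G\}$ be the set of reads and writes.

A *finite-state machine* (FSM) $D$ is a finite automaton over $\Sigma$ without acceptance condition, and $L(D)$ is the set of labels of its infinite runs. A *pushdown machine* (PDM) also has a stack, whose bottom symbol is never popped. Each rule depends on the state and the top symbol, and is labelled by an action. It pushes a symbol, pops one, or leaves the stack unchanged. A *one-counter machine* (OCM) is a PDM with one stack symbol besides the bottom. We regard FSMs as special OCMs.

Let $C$ be a machine. An *execution with $k$ contributors* interleaves a word $u$ over $\Sigma$, the *leader word*, with $k$ finite or infinite runs of $C$. Every read must be preceded by a write and return the value of the latest write. We say that $C$ *supports* $u\in\Sigma^\omega$ if $u$ is the leader word of an execution with finitely many contributors. The *traces* of the network with leader $D$ are
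$$\mathit{Tr}(D,C)=\{u\in L(D)\mid C\text{ supports }u\}.$$

We can always add a *copycat* to an execution [7]. This is a new contributor that repeats each action of an existing one immediately after it, up to any chosen point.

*Pulses.* Fix a value $0\in G$. For $x\ne0$, write ${!x}$ for $w(0)w(x)$ and ${?x}$ for $r(0)r(x)$. We call these *sending* and *receiving a pulse on channel $x$*. A write of $x$ must occur between the two reads of ${?x}$. Hence:

> (P) In every prefix of an execution, each process has received at most as many pulses on $x$ as there have been writes of $x$.

Conversely, one pulse can be delivered to any set of processes that are ready for it, by letting them all read after each of its two writes.

**Example 1.** Let $L(D)=({!a}+{?o})^\omega$. Let $C$ increment its counter on ${?a}$ and decrement it on ${!o}$. A single contributor supports ${!a}\,{?o}\,({!a})^2({?o})^2({!a})^3({?o})^3\cdots$. By (P), no trace ends in $({?o})^\omega$.

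### 2.2 The refinement problem

For classes of machines $\mathtt C_1,\mathtt C_2$, the problem $\mathtt{REF}(\mathtt C_1,\mathtt C_2)$ is:

**Given:** an FSM $D$ and machines $C_1\in\mathtt C_1$, $C_2\in\mathtt C_2$.

**Decide:** Is $\mathit{Tr}(D,C_1)\subseteq \mathit{Tr}(D,C_2)$?

We use two known results.

**Theorem 1** ([6, Theorems 1 and 5], [8, Theorem 3]). *Given a Büchi automaton $B$ and a machine $C$, deciding whether $C$ supports some word of $L(B)$ is in NP for FSMs and OCMs, and in PSPACE for PDMs.*

**Theorem 2** (Reduction Theorem [6, Theorems 3 and 4]). *From a PDM $C$ one can compute an FSM $\hat C$ with the following properties. Every word supported by $\hat C$ is supported by $C$. For every Büchi automaton $B$, if $C$ supports some word of $L(B)$, then so does $\hat C$.*

The machine $\hat C$ remembers polynomially many top symbols of the stack, so it is computable in polynomial time for an OCM.

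In [6] every rule pushes or pops, and contributor runs must be extendable to infinite ones. Neither convention matters. A rule that leaves the stack unchanged can be replaced by a push followed by a pop that rereads the value, and one can add a sink state that only reads.

By Theorem 2, $C$ and $\hat C$ support the same ultimately periodic words. Moreover, finitely many copies of $\hat C$ form a finite-state system. So if $C$ supports a word of $L(B)$, it supports an ultimately periodic one. Two networks therefore satisfy the same ω-regular properties iff they have the same ultimately periodic traces.

## 3 REF(FSM,FSM) is coNP-complete

We fix an FSM $C$ with states $Q$ and initial state $q_0$. Section 3.1 treats finite prefixes, Section 3.2 characterizes the words supported by $C$, and Section 3.3 derives the algorithm. The undecidability proof in Section 5 does not depend on this section or the next.

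### 3.1 Demands and feasible words

A read in a leader word is *redundant* if the previous leader action reads or writes the same value. Otherwise it is a *demand*. A demand for $g$ requires that some contributor has written $g$ since the previous leader action. A redundant read can always be performed immediately after the previous leader action. When constructing executions we do so, and otherwise ignore redundant reads.

For $R\subseteq Q$, let $\mathit{Wr}(R)$ be the set of values written by transitions with source in $R$. Let $\mathit{cl}(R)$ be the least $R'\supseteq R$ closed under write transitions and under reads of values in $\mathit{Wr}(R')$. For a leader word $u=u_1u_2\cdots$, define $R_0\subseteq R_1\subseteq\cdots$ as follows:

- $R_0=\mathit{cl}(\{q_0\})$.
- If $u_i$ is a read, then $R_i=R_{i-1}$.
- If $u_i=w(g)$, then $R_i=\mathit{cl}(S)$, where $S$ is the set of states reachable from $R_{i-1}$ by zero or more reads of $g$.

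Put $R(u)=\bigcup_iR_i$. We call $u$ *feasible* if $g\in \mathit{Wr}(R_{i-1})$ whenever $u_i$ is a demand for $g$. The next lemma is a variant of [6, Lemma 2].

**Lemma 1.**

*(a) In an execution with leader word $u$, all contributors stay in $R_i$ until $u_{i+1}$ is performed. In particular, supported words are feasible.*

*(b) If $u$ is feasible, then for all $i,n$ some finite execution with leader word $u_1\cdots u_i$ ends with at least $n$ contributors in each state of $R_i$.*

*Proof.* (a) After a leader write $w(g)$, the contributors can only read $g$ until some process writes. From the first contributor write until the next leader write, they read only values written by contributors. The latter also holds before the first leader write. The claim follows by induction.

(b) We use induction on $i$, taking the earlier populations large enough. A demand is served by one contributor. After a write $w(g)$, we first move large groups along transitions reading $g$. We then move large groups along the transitions that generate the closure, one transition at a time. Before each such group read, a spare contributor writes the required value. The same closure step handles $i=0$. ∎

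### 3.2 The words supported by an FSM

Let $R\subseteq Q$ and $X\subseteq G$. A set $T$ of transitions with sources in $R$ is *$X$-sustainable* if:

- every transition of $T$ lies on a cycle of $T$; and
- every value read in $T$ belongs to $X$ or is written in $T$.

Such sets are closed under union. The largest one, $T(R,X)$, is computed in polynomial time by repeatedly deleting offending transitions. Let $W(R,X)$ be the set of values written in $T(R,X)$. It is monotone in $X$.

An *$(X,g)$-burst of size $n$* in $u$ is a factor that writes only values of $X$ and contains at least $n$ demands for $g$. We say that $u$ has *unbounded $(X,g)$-bursts* if it has such bursts of every size.

**Theorem 3.** *An FSM $C$ supports $u\in\Sigma^\omega$ iff $u$ is feasible and $g\in W(R(u),X)$ for all $X,g$ such that $u$ has unbounded $(X,g)$-bursts.*

The proof needs a way of serving infinitely many demands with finitely many contributors. Fix $X,Y\subseteq G$ with $Y\neq\emptyset$, and $K\ge1$. For each $y\in Y$, fix a word $z_y$ that starts with $w(y)$ and reads only values of $X\cup Y$. Let $\ell=\max_y|z_y|$.

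The *team* for these data has $2\ell(K+|Y|)$ members of each type $y\in Y$. A member of type $y$ executes $z_y^\omega$ or a prefix of it. A *job* for the team is a set of leader reads, all of values in $Y$, covered by pairwise disjoint factors called *spans*. Each span must write every value of $X$ and contain between $1$ and $K$ reads of the job.

**Lemma 2 (Supply Lemma).** *Suppose that the reads of a finite or infinite word $v$ are partitioned into finitely many jobs, each with its own team. Then $v$ is the leader word of an execution whose contributors are the members of these teams.*

*Proof.* In each team, split the members of each type into two equal groups, and divide the spans into *periods* of $\ell$ consecutive spans. The two groups are on duty in alternate periods.

A group of type $y$ comes on duty with all members at the start of $z_y$. Whenever the group is called, one unused member performs $w(y)$. At the end of the period, the remaining members also perform $w(y)$. During the next period the group executes the rest of $z_y$ in lockstep.

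Each leader action is scheduled as follows. Only teams with a span containing that action take part.

1. If the action is a read, the responsible team first calls its on-duty group for that value.
2. If the action is $w(h)$, then immediately after it every off-duty group waiting to read $h$ does so.
3. Afterwards, every off-duty group with a pending write performs it. Every off-duty group with a pending read of some $h\in Y$ calls its team's on-duty group of type $h$, and then reads.

All reads are legal. A span writes all of $X$, so an unfinished off-duty group advances at least once per span, and finishes within the period. In one period, an on-duty group is called at most $\ell K$ times for the leader and at most $\ell|Y|$ times for off-duty groups. So it has enough members. ∎

*Proof of Theorem 3.* Write $R=R(u)$.

($\Rightarrow$) Feasibility is Lemma 1(a). Take an execution with $k$ contributors and an $(X,g)$-burst of size $|Q|^k+1$. At two of its demands for $g$, the contributors have the same tuple of states. Let $T$ be the set of contributor transitions used between these demands.

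Each transition of $T$ has its source in $R$ and lies on a cycle of $T$. The second demand shows that $T$ writes $g$. Any value read in $T$ is $g$, or was written between the two demands, either by the leader or by $T$. So $T$ is $X$-sustainable and $g\in W(R,X)$.

($\Leftarrow$) Choose $K$ so large that $u$ has an $(X,g)$-burst of size $K$ only if it has unbounded ones. Choose $i$ such that $R_i=R$ and every value demanded after $u_i$ is demanded infinitely often.

For each $g$, divide the demands for $g$ after $u_i$ into consecutive batches of $K$. The span of a batch is the shortest factor containing it. If $X$ is the set of values written in that span, then the span is an $(X,g)$-burst of size $K$, and so $g\in W(R,X)$.

The batches with the same pair $(X,g)$ form a job. Its team has $Y=W(R,X)$, and $z_y$ is the label of a cycle of $T(R,X)$ starting with $w(y)$. By Lemma 1(b), all members can reach the starting states of their cycles while the leader performs $u_1\cdots u_i$. Lemma 2 provides the rest of the execution. ∎

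**Example 2.** The word in Example 1 has unbounded $(\emptyset,0)$- and $(\emptyset,o)$-bursts. By Theorem 3, any FSM supporting it also supports a long prefix of it followed by $({?o})^\omega$. So no FSM has the same traces as that counter, and Theorem 2 cannot be strengthened to preserve traces.

### 3.3 Counterexamples to refinement

Let $C_2$ be an FSM, and let $R_i$, $W$ and feasibility refer to $C_2$. By Theorem 3, refinement fails iff some $u\in\mathit{Tr}(D,C_1)$

- **(I)** is infeasible, or
- **(II)** has unbounded $(X,g)$-bursts for some $X$ and $g\notin W(R(u),X)$.

The distinct sets among the $R_i$ form a chain of polynomial length. Given such a chain, let $B$ be the product of $D$ with a monitor that stores the value of the last action and the current set $R_i$. The monitor blocks if $R_i$ leaves the chain. The accepting states of $B$ are those storing the largest set $S$ of the chain.

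Then $B$ has polynomial size, every accepted word satisfies $R(u)=S$, and every word of $L(D)$ is accepted for some chain. Also, successors of accepting states are accepting, and each transition determines whether it is a demand. We call $B$ a *monitored leader*.

**Theorem 4.** $\mathtt{REF}(\mathtt{FSM},\mathtt{FSM})$ *is coNP-complete. Every negative instance has an ultimately periodic counterexample.*

*Proof.* Guess a chain and build $B$. For (I), use the Büchi automaton that follows $B$ until an infeasible demand, and then follows $D$ in accepting states.

For (II), also guess $X$ and $g\notin W(S,X)$. Suppose $C_1$ supports a word of $L(B)$ with unbounded $(X,g)$-bursts. In a sufficiently large burst there are two demands for $g$ after which $B$ is in the same accepting state and the contributors have the same tuple of states. Repeat the segment between them forever. The resulting word of $L(B)$ eventually writes only values of $X$, and demands $g$ infinitely often. Conversely, this ω-regular condition implies (II).

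Both cases thus reduce to Theorem 1, and both have ultimately periodic witnesses.

For hardness, it is NP-hard to decide whether an FSM leader can reach a final state in some execution with FSM contributor $C$ [7] (see also [3]). Add a loop reading a fresh value $\checkmark$ to every final state of the leader. Let $C_2=C$. Let $C_1$ be $C$ with the additional option of writing $\checkmark$ from its initial state and stopping.

If a final state is reachable, a trace ending in $r(\checkmark)^\omega$ is a counterexample. Otherwise refinement holds, because unread writes of $\checkmark$ can be deleted from any execution. ∎

## 4 REF(FSM,OCM) and REF(OCM,FSM) are coNP-complete

A stack in the specification can be removed by Theorem 2. A stack in the implementation cannot, as Example 2 shows: it may sustain unbounded bursts without sustaining an infinite one. The following lemma, proved in the Appendix, handles this case.

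**Lemma 3 (Burst Lemma).** *Given a monitored leader $B$, a PDM $C$, a set $X\subseteq G$ and a value $g$, it is decidable whether $C$ supports a word of $L(B)$ with unbounded $(X,g)$-bursts. For OCMs the problem is in NP.*

**Theorem 5.** $\mathtt{REF}(\mathtt{FSM},\mathtt{PDM})$ *and* $\mathtt{REF}(\mathtt{PDM},\mathtt{FSM})$ *are decidable.* $\mathtt{REF}(\mathtt{FSM},\mathtt{OCM})$ *and* $\mathtt{REF}(\mathtt{OCM},\mathtt{FSM})$ *are coNP-complete.*

*Proof.* Hardness follows from Theorem 4.

If $C_2$ is an FSM, test (I) as in Theorem 4 and test (II) by Lemma 3.

If $C_1$ is an FSM, we may replace $C_2$ by $\hat C_2$. Indeed, inclusion in $\mathit{Tr}(D,\hat C_2)$ implies inclusion in $\mathit{Tr}(D,C_2)$. If the former fails, Theorem 4 gives an ultimately periodic counterexample, and $C_2$ does not support that word either. ∎

## 5 REF(OCM,OCM) is undecidable

**Theorem 6.** *There are two fixed OCMs $C_1,C_2$ without zero tests for which it is undecidable, given an FSM $D$, whether $\mathit{Tr}(D,C_1)\subseteq\mathit{Tr}(D,C_2)$. This holds even under the promise that the reverse inclusion is true and that both networks satisfy the same ω-regular properties. In particular, trace equivalence is undecidable.*

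Section 5.1 simulates weighted automata by contributors. Section 5.2 applies the simulation to two fixed automata.

### 5.1 The Tower Theorem

A *weighted automaton* $A$ has a finite set $P$ of states, a finite alphabet $\Lambda$, and a finite set $\Delta$ of transitions $(p,a,m,q)$ with integer weights $m\ge1$. We require a self-loop on every letter at every state.

Given letters $a_1a_2\cdots$, let $v_q(t)$ be the largest total weight of a path that is labelled $a_1\cdots a_t$, starts anywhere, and ends in $q$. Thus $v_q(0)=0$, and the self-loops make $v_q$ increasing. Put $f_A(t)=\max_qv_q(t)$.

We consider leader words built from pulses ${!a}$, for $a\in\Lambda$, and ${?o}$. Those with infinitely many letters have the form
$$u=({?o})^{d_0}\;{!a_1}\;({?o})^{d_1}\;{!a_2}\;({?o})^{d_2}\cdots\tag{1}$$
and the others end in $({?o})^\omega$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$.

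**Theorem 7 (Tower Theorem).** *For every weighted automaton $A$ there is an OCM $C_A$ without zero tests that supports such a word iff it has the form (1) and*
$$\exists c\in\mathbb N\ \ \forall t:\quad d_t\le \mathrm{tow}\big(f_A(t)+c\big).$$

*The contributor.* There is a channel for $o$, for each letter, and for each state. Each transition $e=(p,a,m,q)$ has further private channels $x_{e,0},\dots,x_{e,m-1}$ and $z_{e,1},\dots,z_{e,m}$. We put $x_{e,m}=q$.

A contributor chooses one of the following roles and keeps it. Superscripts are counter updates. The counter starts at zero and cannot become negative. An update $+2$ is split between the two reads of a pulse.

| role | behavior (all prefixes allowed) |
|---|---|
| seed for $q\in P$ | ${!q}$ |
| relay for $q\in P$ | $({?q}\ {!o})^*$ |
| gate for $e=(p,a,m,q)$ | $\big(\,({?p}^{+1})^*\ \ {?a}\ \ ({!x_{e,0}}^{-1})^*\,\big)^*$ |
| amplifier $(e,j)$, $1\le j\le m$ | $\big(\,{?x}^{+2}\ \ ({?z}^{+2})^*\ \ ({!z}^{-1}+{!y}^{-1})^*\,\big)^*$ |

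In the last line, $x=x_{e,j-1}$, $z=z_{e,j}$ and $y=x_{e,j}$. One iteration of an amplifier's outer loop is a *round*.

The number of pulses on $q$ will be roughly a tower of height $v_q(t)$. A gate holds pulses until the leader sends its letter, and each of the $m$ amplifiers behind it adds one level to the tower.

**Lemma 4 (Amplifier Lemma).** *Fix an amplifier role with channels $x,z,y$.*

*(a) Suppose $n\ge1$ pulses are sent on $x$, and we may schedule other actions between them. Then two copies of the amplifier can reach a point where one of them is ready to send $2^n$ pulses on $y$. The same two copies can be used again.*

*(b) In a finite execution with $k$ contributors and $n$ writes of $x$, the copies of the amplifier together send at most $3^{kn}-1$ pulses on $y$.*

*Proof.* (a) The copies receive the pulses on $x$ alternately, each time starting a round. After the first pulse, its receiver has counter at least $2$. After pulse $i\ge2$, the other copy sends $2^{i-1}$ pulses on $z$ to the receiver, whose counter reaches at least $2^i$. The construction works from any counter values.

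(b) By (P), at most $kn$ rounds have completed their initial ${?x}$. Order these rounds by the time of their last completed reception. Let $s_i$ be the sum of the counter increments from completed receptions in the first $i$ rounds.

Consider a pulse on $z$ sent before the last reception of round $i$. Its sender paid for it with increments from its current and earlier rounds. All receptions of those rounds precede the pulse, so those rounds are among the first $i-1$. There are thus at most $s_{i-1}$ such pulses.

By (P), round $i$ gains at most $2+2s_{i-1}$. So $s_i\le3s_{i-1}+2$, and hence $s_i\le3^i-1$. Every pulse on $y$ costs one unit. ∎

*Proof of Theorem 7.* ($\Leftarrow$) Use $\mathrm{tow}(c)$ seeds per state, one copy of each relay and gate, and two copies of each amplifier. We build the execution in stages $t=0,1,\dots$ with the following invariant. At the end of stage $t$, for every $q$, we send $\mathrm{tow}(v_q(t)+c)$ pulses on $q$, and every gate with source $q$ collects them all. In stage $0$ the seeds send these pulses.

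In stage $t\ge1$, choose for each $q$ a transition $(p,a_t,m,q)$ with $v_p(t-1)+m=v_q(t)$. The leader sends $a_t$, and the gates of all chosen transitions receive it.

Each of these gates, in turn, sends $\mathrm{tow}(v_p(t-1)+c)$ pulses to its first pair of amplifiers. After $m$ applications of Lemma 4(a), the last pair is ready to send $\mathrm{tow}(v_q(t)+c)$ pulses on $q$. Once this has been done for all $q$, the gates resume collecting, and the last pairs send their pulses.

In every stage, choose $q$ with $v_q(t)=f_A(t)$, and let its relay forward the first $d_t$ of these pulses to the leader. The leader word is (1).

($\Rightarrow$) Fix an execution with $k\ge1$ contributors. Choose an integer $K\ge1$ such that $F(n)=2^{Kn}$ satisfies
$$(|\Delta|+1)\,3^{k^2n}\le F(n)\qquad\text{for all }n\ge1.\tag{2}$$
Let $t\in\mathbb N$ be at most the number of letters sent by the leader. A *$t$-prefix* is a finite prefix of the execution with at most $t$ writes of letters. Note that only the leader writes letters.

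*Claim. For every state $q$, a $t$-prefix contains at most $F^{v_q(t)}(k)$ writes of $q$.* Here $F^h$ is the $h$-fold iterate of $F$.

We use induction on $t$. In a $0$-prefix no gate sends a pulse, so by Lemma 4(b) no amplifier does. The seeds send at most $k$ pulses.

Let $t\ge1$, and consider a transition $e=(p,a,m,q)$. If no gate for $e$ has sent a pulse in the prefix, its amplifiers have sent none. Otherwise, consider a gate for $e$ that has sent one. All its pulses were paid for by receptions on $p$ that precede its last completed ${?a}$. Between the two reads of that ${?a}$, the leader wrote a letter $a_s=a$ with $1\le s\le t$. Those receptions therefore lie in an $(s-1)$-prefix. Moreover,
$$v_p(s-1)+m\le v_q(s)\le v_q(t).$$
By (P) and induction, the gate has sent at most $N=F^{v_q(t)-m}(k)$ pulses. This argument also covers gates that miss letters or keep old counter contents.

All gates for $e$ together send at most $kN$ pulses. By Lemma 4(b), inequality (2) and induction on $j$, the amplifiers $(e,j)$ send at most $F^j(N)/(|\Delta|+1)$ pulses on $x_{e,j}$. So $e$ accounts for at most $F^{v_q(t)}(k)/(|\Delta|+1)$ writes of $q$. The same bound holds for the seeds, because $v_q(t)\ge1$. Summing proves the claim.

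Each relay listens to a single state. So a $t$-prefix contains at most
$$k\,F^{f_A(t)}(k)\le F^{f_A(t)+1}(k)$$
writes of $o$. By (P), the leader word cannot end in $({?o})^\omega$, and $d_t\le F^{f_A(t)+1}(k)$.

Finally, $2K\cdot F(n)\le2^{2Kn}$ for all $n\ge1$. Choose $c_0$ with $2Kk\le\mathrm{tow}(c_0)$. Induction on $h$ gives $2K\cdot F^h(k)\le\mathrm{tow}(h+c_0)$. Hence $c=c_0+1$ works. ∎

### 5.2 Reduction from the halting problem

Let $\Lambda=\{\mathit{inc}_i,\mathit{dec}_i,\mathit{zero}_i\mid i=1,2\}\cup\{\sharp\}$. Put $\delta_i(\mathit{inc}_i)=1$, $\delta_i(\mathit{dec}_i)=-1$, and $\delta_i(a)=0$ for all other letters.

The automaton $A_2$ has an idle state $\iota$ and four states $(i,\eta)$, with $i\in\{1,2\}$ and $\eta=\pm1$. Its transitions are:

| source | letter | weight | target |
|---|---|---|---|
| $\iota$ | any $a$ | $2$ | $\iota$ |
| $\iota$ | $\mathit{zero}_i$ | $2$ | $(i,\eta)$ |
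| $(i,\eta)$ | any $a$ | $2+\eta\,\delta_i(a)$ | $(i,\eta)$ |
| $(i,+1)$ | $\mathit{zero}_i$ | $2$ | $\iota$ |
| $(i,-1)$ | any $a$ | $2-\delta_i(a)$ | $\iota$ |

The automaton $A_1$ consists of $A_2$ and one isolated state, whose self-loops have weight $3$ on $\sharp$ and $2$ on all other letters. If $b(t)$ counts the occurrences of $\sharp$ in $a_1\cdots a_t$, then
$$f_{A_1}(t)=\max\{f_{A_2}(t),\ 2t+b(t)\}.\tag{3}$$
We take $C_1=C_{A_1}$ and $C_2=C_{A_2}$.

*Proof of Theorem 6.* It is undecidable whether a two-counter machine $M$ halts when started with empty counters [13]. View its program as a finite graph with edges labelled $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{zero}_i$. We may assume that $M$ empties its counters before halting, and that every path from the initial to the halting state begins and ends with $\mathit{zero}_1\mathit{zero}_2$.

A *block* is the label of such a path followed by $\sharp$. It is *valid* if, for $i=1,2$, the running sum of $\delta_i$ is never negative and is zero at each $\mathit{zero}_i$. Then $M$ halts iff a valid block exists.

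The leader $D_M$ walks through the graph, sending the label of each edge as a pulse. From the halting state it returns to the initial state with ${!\sharp}$. At every state of the graph it also has a loop ${?o}$.

*The promise holds.* Theorem 7 and (3) give $\mathit{Tr}(D_M,C_2)\subseteq\mathit{Tr}(D_M,C_1)$. An ultimately periodic word of $L(D_M)$ either ends in $({?o})^\omega$ or has bounded $d_t$. Neither contributor supports it in the first case, and both do in the second. So the two networks satisfy the same ω-regular properties.

*If $M$ does not halt, refinement holds.* Every block $\beta$ is invalid. We show that $\beta$ labels a path of $A_2$ from $\iota$ to $\iota$ of weight at least $2|\beta|+1$.

- If the running sum of $\delta_i$ becomes negative, enter $(i,-1)$ on the initial $\mathit{zero}_i$, and return to $\iota$ on the offending letter.
- If the running sum is positive at some $\mathit{zero}_i$, enter $(i,+1)$ on the initial $\mathit{zero}_i$, and return on the offending test.

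Concatenate these paths, and use the loops at $\iota$ for an unfinished block. This gives $f_{A_2}(t)\ge2t+b(t)$ on every letter sequence of $D_M$. By (3), $f_{A_1}=f_{A_2}$ on these sequences. By Theorem 7, the trace sets are equal.

*If $M$ halts, refinement fails.* Take a valid block $\beta$ and let $a_1a_2\cdots=\beta^\omega$. The sums $n_i(t)=\sum_{s\le t}\delta_i(a_s)$ lie between $0$ and $|\beta|$, and vanish at every $\mathit{zero}_i$. Hence each of the five kinds of transition preserves the inequalities
$$v_\iota(t)\le2t,\qquad v_{(i,\eta)}(t)\le2t+\eta\,n_i(t),$$
which hold for $t=0$. It follows that $f_{A_2}(t)\le2t+|\beta|$.

On the other hand, $f_{A_1}(t)\ge2t+\lfloor t/|\beta|\rfloor$. So $f_{A_1}-f_{A_2}$ is unbounded. By Theorem 7, the word (1) with $d_t=\mathrm{tow}(f_{A_1}(t))$ is supported by $C_1$ and not by $C_2$. ∎

## Appendix: Proof of the Burst Lemma

The *head* of a configuration of $C$ is its state together with its top symbol. An *$h$-loop* is a finite run from head $h$ to head $h$ that never pops the initial top symbol. It can be executed from any configuration with head $h$.

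A *certificate* consists of:

- a cycle $\sigma$ of $B$ at an accepting state $s$;
- sets $Y\subseteq Z\subseteq G$ with $|Z|\ge2$; and
- a head $h_y$ for each $y\in Y$.

Writing $X'$ for the set of values written in $\sigma$, we require:

- **(C1)** $X'\subseteq X$, the cycle $\sigma$ contains a demand for $g$, and all its demands are for values in $Y$.
- **(C2)** For all $y\in Y$ and all $n$, some $h_y$-loop reads only values of $Z$, and has a factor that reads only values of $X'\cup Y$ and writes $y$ at least $n$ times.
- **(C3)** In some execution, the leader follows a run of $B$ that enters $s$ infinitely often, every value of $Z$ is written infinitely often, and every $h_y$ is reached by some contributor.

We show that the required word exists iff a certificate does, and that $\sigma$ can be taken of polynomial length.

*From a word to a certificate.* Fix an execution and an accepting run of $B$. Let $Z$ be the set of values written infinitely often. There are infinitely many demands, so $|Z|\ge2$. From some time on, the leader is in accepting states, only values of $Z$ are read or written, and all contributors with finite runs have stopped.

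Every other contributor has infinitely many positions at which the top symbol is never popped afterwards, namely those whose stack height is minimal over the future. Infinitely many of these positions have the same head $h$. So there is a later time $t_1$ after which every finite piece of each such contributor's run lies in an $h$-loop reading only values of $Z$. Here $h$ depends only on the contributor.

An *event* is either a transition of $B$ or "a contributor writes $y$", for some $y\in G$. Call a set $E$ of events *good* if, for every $n$, some interval $I_n$ of the execution after $t_1$ starts with a demand for $g$, contains at least $n$ such demands, and contains only events of $E$. The set of all events except the leader's writes outside $X$ is good. Let $E$ be a minimal good subset of it, with intervals $I_n$.

For each $e\in E$, the number of occurrences of $e$ in $I_n$ tends to infinity. Otherwise, cutting infinitely many of the $I_n$ at their boundedly many occurrences of $e$ would show that $E\setminus\{e\}$ is good.

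So for large $n$, the leader's path in $I_n$ uses each transition of $E$ at least twice. These transitions therefore form a strongly connected graph. Let $\sigma$ be a cycle of polynomial length that uses exactly them, and let $s$ be its starting state. Let $Y$ be the set of values in the contributor events of $E$.

Every demand of $\sigma$ occurs in $I_n$ after the first position, so the write serving it also lies in $I_n$. This gives (C1), and in particular $g\in Y$. Since $I_n$ starts with a read of $g$, every read in it is of a value in $X'\cup Y$.

For each $y\in Y$, one of the finitely many contributors writes $y$ unboundedly often in the intervals $I_n$. Taking its head as $h_y$ gives (C2). The given execution satisfies (C3).

*From a certificate to a word.* Fix $y\in Y$. Consider the words $\alpha[\beta]\gamma$ such that $\alpha\beta\gamma$ labels an $h_y$-loop reading only values of $Z$, and $\beta$ reads only values of $X'\cup Y$. They form a context-free language $L_y$.

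By (C2), we can apply Ogden's lemma [14] to a word of $L_y$, marking the occurrences of $w(y)$ between the brackets. The pumped factors contain no bracket, and one of them contains a marked position. Rotating that factor gives a word $z_y$ with the following properties: it starts with $w(y)$, it reads only values of $X'\cup Y$, and every power of it occurs in some $h_y$-loop reading only values of $Z$.

Take the execution of (C3), and add a team for $X'$, $Y$, $K=|\sigma|$ and the words $z_y$. Its members of type $y$ reach $h_y$ as copycats. They can perform any finite run reading only values of $Z$ without disturbing the original execution. A read is inserted just after an original write of the same value, and a write is inserted just before any original write.

By Lemma 2, the team can serve $\sigma^n$, using the copies of $\sigma$ as spans. For $n=1,2,\dots$ we do the following.

1. Each member chooses a loop containing a sufficiently high power of its word $z_y$, and executes the loop up to that power.
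2. Immediately after the leader next enters $s$, we suspend the original contributors and insert $\sigma^n$, served by the team. The insertion ends with its last leader action. The register then holds the value stored in $s$, as it did before the insertion.
3. The original execution resumes, and the members complete their loops.

The team does not depend on $n$. The resulting word is in $L(B)$ and has unbounded $(X,g)$-bursts.

*Checking a certificate.* Condition (C1) is immediate. Condition (C2) says that the image of $L_y$ is infinite when everything except the occurrences of $w(y)$ between the brackets is erased. This is a finiteness test for a context-free language, and takes polynomial time.

For (C3), allow a contributor with head $h_y$ to write a fresh value $\checkmark_y$ and stop. Add self-loops to $B$ that read these values and the values of $Z$. A Büchi automaton of polynomial size can require that the leader:

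- reads all the $\checkmark_y$, in a fixed order;
- reads every value of $Z$ infinitely often; and
- enters $s$ infinitely often by original transitions.

An execution as in (C3) extends to one meeting these requirements. The extra reads of $Z$ are placed just after the corresponding writes. Each $\checkmark_y$ is written by a copycat, and read, just before an original write.

Conversely, since $|Z|\ge2$, the requirements force every value of $Z$ to be written infinitely often. Deleting the added actions then gives an execution as in (C3).

So (C3) reduces to Theorem 1. Guessing and checking a certificate decides the problem for PDMs, and is an NP algorithm for OCMs. ∎
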